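\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ball}{\mathcal{B}_{\F_1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\SD}{\mathrm{SD}_{\Hc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Adaptivity for Energy-Based Models\\ with Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An energy-based model (EBM) describes a distribution through a learned energy function. Domingo-Enrich, Bietti, Vanden-Eijnden and Bruna showed that maximum likelihood over infinitely wide shallow ReLU networks learns a sum of $k$-dimensional Lipschitz potentials at the rate $n^{-1/(k+3)}$ in KL divergence, whatever the ambient dimension. The hard step is an approximation theorem whose existing proofs use spherical harmonics or Radon inversion. We give a self-contained proof in which this step reduces to an integration along rays and one Cauchy--Schwarz inequality. The logarithmic factors disappear, the constant becomes universal, and one more line improves the rate to $n^{-2/(k+5)}$. The same construction gives the rates for Stein discrepancy estimators.
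\end{abstract}

\section{Introduction}

Many generative models specify a density proportional to $e^{-f}$ and fit the energy $f$ to samples. In high dimension this requires some structure in the true energy. A standard example is a Markov random field, whose energy is a sum of potentials that each involve a few variables.

\citet{dbvb}, henceforth DBVB, proved that shallow networks with bounded variation norm adapt to such structure. Their main result (Theorem~1 and Corollary~1 there) concerns an energy made of $J$ Lipschitz potentials, each depending on an unknown $k$-dimensional projection. It states that maximum likelihood from $n$ samples has KL error $\tilde O(Jn^{-1/(k+3)})$. Their Corollary~2 is the analogue for Stein discrepancies.

The statistical part of the main result is routine. The difficulty is to approximate a Lipschitz function of $k$ variables, within $O(\eps)$, by a network of norm $O(\eps^{-(k+1)/2})$. DBVB quote this from \citet{bach2017}. We derive it from an elementary identity. If $u$ is even, vanishes at the origin and is sufficiently regular, then
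\begin{equation}\label{eq:ray}
  \int_0^\infty u(tz)\,\frac{dt}{t^2}=-2\pi^2\int \max\{0,\ip{\xi}{z}\}\,\hat u(\xi)\,d\xi .
\end{equation}
Thus integrating $u$ along rays produces a ReLU network whose output weights are the Fourier transform of $u$. Our contributions are as follows.
\begin{itemize}[itemsep=1pt,topsep=2pt,leftmargin=0.5cm]
\item We prove the maximum likelihood guarantee, including the approximation theorem, from textbook facts alone. The hypotheses are those of DBVB and the conclusions are stronger (Theorem~\ref{thm:mle} and Corollary~\ref{cor:mle}).
\item We show that the same network approximates gradients, and deduce the Stein discrepancy rates (Corollary~\ref{cor:stein}). Here we also supply a uniform deviation bound that the original argument omits.
\end{itemize}

\section{Related work}

The approximation theorem is due, up to a logarithm, to \citet[Propositions~3 and~6]{bach2017}, who builds on \citet{bl1988}. He moves the problem to a sphere by homogeneity, a step that we keep. He then diagonalizes the ReLU by the Funk--Hecke formula, computes the decay of its eigenvalues, and smooths with the Poisson kernel. DBVB extend this analysis to gradients. \citet{yz2023} remove the logarithm using moduli of smoothness on the sphere. They also obtain, in regression, the exponent $2/(k+5)$ that appears below.

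The simplest earlier route we know is that of \citet{msx2024}, adapted to gradients by \citet{ly2026}. It first embeds the Sobolev space $H^{(k+3)/2}$ in the variation space. This takes Radon inversion, the Fourier slice theorem, a Taylor expansion of each ridge profile, and a separate bound on the resulting polynomial part. One then mollifies the target and estimates its $H^{(k+3)/2}$ norm. We also mollify and use Plancherel's theorem, but \eqref{eq:ray} replaces the embedding theorem. There are no ridge profiles or polynomial terms, and only one derivative is taken, so that averaging over a ball is enough smoothing.

The ingredients of our argument are classical. The first Fourier moment, and its estimation by Cauchy--Schwarz, come from \citet{barron1993}; the usual criterion for ReLU networks needs the second moment \citep{breiman1993,kb2018}. Identity \eqref{eq:ray} is an absolutely convergent form of the known relation between the cosine transform and the Fourier transform of homogeneous functions \citep{koldobsky2005,rubin2020}. Smoothing followed by Plancherel's theorem also serves to compare Wasserstein distances with their sliced versions \citep[e.g.,][Remark~3.5]{zighem2026}. What we have not seen elsewhere is the use of \eqref{eq:ray} to get the sharp exponent from the first moment.

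On the statistical side we follow the standard Rademacher argument \citep{bm2002}, as DBVB do. Quadratic bounds on the KL divergence in terms of log-densities are familiar from \citet{bs1991}, and the feature-map form of the kernelized Stein discrepancy is taken from \citet{csg2016}.

\section{Setting}\label{sec:setting}

This section fixes the estimators and the energy class, which are those of DBVB.

\paragraph{Notation.}
The letter $C$ denotes a universal constant that may change between occurrences. In particular, it depends on no dimension. We write $|\cdot|$ for the Euclidean norm, $\sigma(t)=\max\{0,t\}$, $\sigma_\theta(x)=\sigma(\ip{\theta}{x})$, $\mu f=\int f\,d\mu$, and $\hat u(\xi)=\int u(z)e^{-2\pi i\ip{\xi}{z}}dz$. The samples $X_1,\dots,X_n$ are i.i.d.\ with law $\nu$ and empirical measure $\nu_n$, and $\delta\in(0,1)$. With independent uniform signs $\zeta_i$, the Rademacher complexity is $\mathcal R_n(\F)=\E\sup_{f\in\F}\frac1n\sum_i\zeta_if(X_i)$. As in DBVB, minimizers are taken to exist and suprema to be measurable.

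\subsection{Energy-based models and their estimators}

Let $K\subset\R^{d+1}$ be compact, with uniform probability measure $\tau$. An energy $f$ defines the Gibbs measure $d\nu_f=Z_f^{-1}e^{-f}d\tau$, where $Z_f=\tau(e^{-f})$. Each estimator selects an energy $\hat f$ in a class $\F$ and returns $\hat\nu=\nu_{\hat f}$. The \textbf{maximum likelihood} estimator minimizes $\nu_nf+\log Z_f$.

For $K=\Sp^d$, let $\nabla$ be the Riemannian gradient, viewed as a vector in $\R^{d+1}$. A class $\Hc$ of maps $h:\Sp^d\to\R^{d+1}$ defines the \textbf{Stein discrepancy}
\[
 \SD(\mu,\nu_f)=\sup_{h\in\Hc}\mu(\A_fh),\qquad
 \A_fh(x)=-\ip{\nabla f(x)+d\,x}{h(x)}+\sum_{i=1}^{d+1}\nabla_ih_i(x).
\]
The Stein discrepancy estimator minimizes $\SD(\nu_n,\nu_f)$.

Let $q$ be a positive definite $C^2$ kernel on $\Sp^d$ with reproducing kernel Hilbert space $\Hc_0$. The map $x\mapsto q_x=q(x,\cdot)\in\Hc_0$ is then $C^1$ \citep[Lemma~4.34]{sc2008}. For $h\in\Hc_0^{d+1}=\R^{d+1}\otimes\Hc_0$, the reproducing property gives
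\begin{equation}\label{eq:feature}
 \A_fh(x)=\ip{Y_f(x)}{h},\qquad Y_f(x)=-(\nabla f(x)+d\,x)\otimes q_x+\nabla q_x .
\end{equation}
When $\Hc$ is the unit ball of $\Hc_0^{d+1}$ we have $\SD(\mu,\nu_f)=\|\mu Y_f\|$, whose square is the \textbf{kernelized Stein discrepancy} (KSD). The unbiased KSD estimator minimizes $\sum_{i\ne j}\ip{Y_f(X_i)}{Y_f(X_j)}$.

\subsection{Shallow network energies}

On $\R^m$ or a subset of it, $\F_1$ consists of the functions $f=\int_{\Sp^{m-1}}\sigma_\theta\,d\gamma(\theta)$ with $\gamma$ a finite signed measure. The norm $\|f\|_{\F_1}$ is the infimum of the total variation of such $\gamma$, and $\Ball(\beta)$ is the ball of radius $\beta$. For a weight function $b$ and a matrix $U$ with orthonormal rows,
\begin{equation}\label{eq:norm}
 \Big\|\int_{\R^m}\sigma_\xi\,b(\xi)\,d\xi\Big\|_{\F_1}\le\int_{\R^m}|\xi|\,|b(\xi)|\,d\xi,
 \qquad \|f\circ U\|_{\F_1}\le\|f\|_{\F_1},
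\end{equation}
because $\sigma_\xi=|\xi|\sigma_{\xi/|\xi|}$, $\sigma_\theta\circ U=\sigma_{U^\top\theta}$ and $|U^\top\theta|=|\theta|$.

On $\Sp^d$ we have $\nabla f=\int\nabla\sigma_\theta\,d\gamma$, where $\nabla\sigma_\theta(x)=\chi_\theta(x)(\theta-\ip{\theta}{x}x)$ and $\chi_\theta(x)=\frac12(1+\operatorname{sign}\ip{\theta}{x})$. Where $f$ is not differentiable we take this formula as the definition. It is the symmetric derivative, so it does not depend on the choice of $\gamma$.

\section{Statistical guarantees for \texorpdfstring{$\F_1$}{F1} EBMs}\label{sec:guarantees}

For each type of estimator we state an error decomposition, and then the rate it yields under low-dimensional structure. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Guarantees for maximum likelihood}

\begin{theorem}\label{thm:mle}
Suppose that $\mathcal R_n(\F)\le\beta C_0/\sqrt n$ and $\|f\|_\infty\le\beta$ for all $f\in\F$. With probability at least $1-\delta$, the maximum likelihood estimator satisfies
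\[
 \KL(\nu\|\hat\nu)\le\frac{2\beta C_0}{\sqrt n}+\beta\sqrt{\frac{8\log(1/\delta)}{n}}+\inf_{f\in\F}\KL(\nu\|\nu_f).
\]
If $\nu=\nu_g$, then moreover $\KL(\nu\|\nu_f)\le\min\{2\|f-g\|_\infty,\ \frac12\|f-g\|_\infty^2\}$.
\end{theorem}

This contains Theorem~1 of DBVB, which has $4\beta C_0$ in the first term and only the linear bound in $\|f-g\|_\infty$.

\begin{assumption}\label{ass:mle}
$K=K_0\times\{R\}$, where $K_0$ is a compact subset of the ball of radius $R$ in $\R^d$. The target is $\nu=\nu_g$ with $g(x,R)=\sum_{j=1}^J\varphi_j(U_jx)$. Each $U_j\in\R^{k\times d}$ has orthonormal rows. Each $\varphi_j$ is bounded by $\eta$ and is $(\eta/R)$-Lipschitz on the ball of radius $R$ in $\R^k$.
\end{assumption}

\begin{corollary}[Main result]\label{cor:mle}
Under Assumption~\ref{ass:mle}, put
\[
 a=J\eta\,\big(1+\sqrt{\log(1/\delta)}\big)^{\frac2{k+3}}\,n^{-\frac1{k+3}} .
\]
There is $\beta>0$, depending only on $J,\eta,R,k,n,\delta$, such that with probability at least $1-\delta$ the maximum likelihood estimator over $\Ball(\beta)$ satisfies
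\[
 \KL(\nu\|\hat\nu)\le C\min\big\{a,\ a^{\frac{2(k+3)}{k+5}}\big\}.
\]
\end{corollary}

The bound $Ca$ is that of Corollary~1 of DBVB, without logarithms or a constant depending on $k$. The second bound is of order $n^{-2/(k+5)}$.

DBVB display an additional factor $R^{-2/(k+3)}$. Our result implies the bound with this factor for every $n$ if $R\le1$. For any fixed $R>1$ it does so once $n$ is large enough that $a^{(k+1)/(k+5)}\le R^{-2/(k+3)}$. The factor cannot hold uniformly as $R\to\infty$, since rescaling $x$ removes $R$ from the problem, and in their proof it is offset by the $R$ in the estimation error.

\paragraph{Proof sketch.}
Extend a potential to an even $1$-homogeneous function on $\R^{k+1}$ and cut it off to an annulus. The left side of \eqref{eq:ray} undoes the cutoff exactly. If we first average over balls of radius about $\eps$, it returns a network within $O(\eps)$ of the potential. The norm of this network is at most a constant times the first Fourier moment of the average. By Cauchy--Schwarz, that moment is controlled by the square root of a ratio of volumes, namely $\eps^{-(k+1)/2}$. For comparison, Cauchy--Schwarz on the second moment in $\R^k$ only gives $\eps^{-(k+2)/2}$: the extra dimension costs half a power of $\eps$, and the lower moment saves a full one.

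\subsection{Guarantees for Stein discrepancies}

Now let $K=\Sp^d$ and $\F=\Ball(\beta)$. We treat two estimators together.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item The Stein discrepancy estimator for $\Hc=\{h:\sum_i\|h_i\|_{\F_1}^2\le1\}$, or for any nonempty subclass. Here we set $\kappa=1$.
\item The unbiased KSD estimator, with $\Hc$ the unit ball of $\Hc_0^{d+1}$. Here $\kappa=\max_x\max\{\|q_x\|,\|\nabla q_x\|\}$.
\end{enumerate}
Write $\lambda=\sqrt{(d\log(n+1)+\log(1/\delta))/n}$.

\begin{theorem}\label{thm:stein}
Let $\nu=\nu_g$ with $g$ Lipschitz. In both cases, with probability at least $1-\delta$,
\[
 \SD(\nu,\hat\nu)\le C\kappa(\beta+d)\lambda+\kappa\inf_{f\in\Ball(\beta)}\nu|\nabla f-\nabla g| .
\]
\end{theorem}

Theorems~2 and~3 of DBVB are stated for arbitrary energy classes with bounded gradients. Their proofs bound a deviation for fixed $f$ and then use the bound at the data-dependent $\hat f$. We do not claim those statements in that generality. We prove a bound that is uniform over $\Ball(\beta)$, which is what the rates require.

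\begin{assumption}\label{ass:stein}
The target is $\nu=\nu_g$ with $g(x)=\sum_{j=1}^J\varphi_j(U_jx)$, where $U_j\in\R^{m\times(d+1)}$ has orthonormal rows. Each $\varphi_j:\R^m\to\R$ is positively $1$-homogeneous and is the sum of an even function and a linear one. It is differentiable away from $0$, with $|\nabla\varphi_j|\le\eta$, and its Euclidean gradient $\nabla\varphi_j$ is $L$-Lipschitz on $\Sp^{m-1}$.
\end{assumption}

Assumption~3 of DBVB asks for homogeneous potentials that are differentiable on the unit ball. If the origin is included, such potentials are linear and satisfy our assumption. If it is excluded, their gradient approximation lemma requires even potentials, which we also cover. The parity condition cannot simply be dropped, as an example at the end of Appendix~\ref{sec:proofs} shows.

\begin{corollary}\label{cor:stein}
Under Assumption~\ref{ass:stein}, there is $\beta>0$ such that in both cases, with probability at least $1-\delta$,
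\[
 \SD(\nu,\hat\nu)\le C\kappa\Big(J(L+\eta)^{\frac m{m+2}}(\eta\lambda)^{\frac2{m+2}}+d\lambda\Big).
\]
In case (ii), $\mathrm{KSD}(\nu,\hat\nu)$ is bounded by the square of the right-hand side.
\end{corollary}

DBVB state their Corollary~2 with $m=k$. Our rates $\tilde O(n^{-1/(k+2)})$ and $\tilde O(n^{-2/(k+2)})$ are then faster than their $\tilde O(n^{-1/(k+3)})$. Their proof works with $m=k+1$. For that value, case (i) gives the leading term that their proof obtains. Case (ii) gives their KSD prefactor with $(d/n)^{2/(k+3)}$ in place of $(\delta n)^{-1/(k+3)}$, up to logarithms. The term $d\lambda$ is of lower order in $n$, and their $\tilde O$ notation suppresses such terms.

\section{Conclusions and discussion}

The adaptivity of shallow network EBMs follows from standard concentration bounds and the identity \eqref{eq:ray}. A single network approximates both an energy and its gradient, and the dimension enters its norm only through a ratio of volumes. The argument controls the $\F_1$ norm, which is all that the guarantees use; Bach's theorem also controls the larger kernel norm $\F_2$. We do not know whether the exponent $2/(k+5)$ is the best possible for this estimator when $d$ is unrestricted.

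\appendix
\section{Proofs of Section~\ref{sec:guarantees}}\label{sec:proofs}

We use the following textbook facts \citep{blm2013,lt1991,w2019}.
\begin{itemize}[itemsep=1pt,topsep=2pt,leftmargin=0.5cm]
\item \emph{McDiarmid's inequality.} If $S$ is a function of independent variables and changing the $i$-th one moves $S$ by at most $c_i$, then $\mathbb P(S>\E S+t)\le\exp(-2t^2/\sum_ic_i^2)$ for $t>0$.
\item \emph{Hoeffding's lemma.} If $|X|\le b$, then $\log\E e^{X-\E X}\le b^2/2$.
\item \emph{Symmetrization.} $\E\sup_{f\in\F}(\nu-\nu_n)f\le2\mathcal R_n(\F)$. For a bounded class of Hilbert-valued maps, $\E\sup_f\|(\nu-\nu_n)f\|^2\le4\,\E\sup_f\|\frac1n\sum_i\zeta_if(X_i)\|^2$.
\item \emph{Contraction.} For bounded $Q\subset\R^n$, $\E\sup_{v\in Q}|\sum_i\zeta_i\sigma(v_i)|\le2\,\E\sup_{v\in Q}|\sum_i\zeta_iv_i|$.
\item \emph{Sauer's lemma} (only for the Stein estimators). Open half-spaces through the origin of $\R^{d+1}$ cut at most $(n+1)^{d+1}$ subsets out of $n$ points.
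\end{itemize}

\subsection{Maximum likelihood}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Fix $f\in\F$. Since $\KL(\nu\|\nu_f)=\KL(\nu\|\tau)+\nu f+\log Z_f$, the minimality of $\hat f$ gives
\[
 \KL(\nu\|\hat\nu)\le\KL(\nu\|\nu_f)+S,\qquad S=\sup_{f'\in\F}(\nu-\nu_n)(f'-f).
\]
As $(\nu-\nu_n)f$ has mean zero, symmetrization gives $\E S\le2\beta C_0/\sqrt n$. Changing one sample moves $S$ by at most $4\beta/n$, so $S\le\E S+\beta\sqrt{8\log(1/\delta)/n}$ with probability at least $1-\delta$. Letting $\KL(\nu\|\nu_f)$ decrease to its infimum proves the first claim.

If $\nu=\nu_g$ and $v=g-f$ is bounded, then $\KL(\nu\|\nu_f)=\log\nu(e^{v-\nu v})$. This is at most $2\|v\|_\infty$, and at most $\|v\|_\infty^2/2$ by Hoeffding's lemma.
\end{proof}

\begin{lemma}[Approximation by integration along rays]\label{lem:approx}
Let $\Phi:\R^m\to\R$ be $\Lambda$-Lipschitz, with $\Phi(tz)=|t|\Phi(z)$ for all $t\in\R$. For every $\eps>0$ there is $f\in\F_1$ such that
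\[
 \|f\|_{\F_1}\le C\Lambda\eps^{-m/2}\qquad\text{and}\qquad|f(z)-\Phi(z)|\le C\Lambda\eps|z|\quad\text{for all }z\in\R^m.
\]
\end{lemma}

\begin{proof}
If $\eps>1/3$, take $f=0$. Otherwise, let $w$ be a fixed smooth function supported in $[2,3]$ with $\int w(t)\,dt/t=1$, and put $\psi(z)=w(|z|)\Phi(z)$. The function $\psi$ is even and $C\Lambda$-Lipschitz. Let $\rho$ be the uniform probability density on the centered ball $B_{3\eps}$, and let $u=\psi*\rho$. We have the first formula below by homogeneity, and we define $f$ by the second:
\[
 \Phi(z)=\int_0^\infty\psi(tz)\,\frac{dt}{t^2},\qquad f(z)=\int_0^\infty u(tz)\,\frac{dt}{t^2}.
\]

\emph{Error.} Both $\psi$ and $u$ vanish on the unit ball, and $\|u-\psi\|_\infty\le C\Lambda\eps$. Hence $f(0)=\Phi(0)=0$, and for $z\neq0$,
\[
 |f(z)-\Phi(z)|\le C\Lambda\eps\int_{1/|z|}^\infty\frac{dt}{t^2}=C\Lambda\eps|z|.
\]

\emph{Norm.} The function $\hat u=\hat\psi\hat\rho$ is real and even, and it is integrable as a product of two $L^2$ functions. By Cauchy--Schwarz and Plancherel,
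\begin{equation}\label{eq:moment}
 2\pi\int|\xi|\,|\hat u(\xi)|\,d\xi\le\|\nabla\psi\|_{L^2}\|\rho\|_{L^2}
 \le C\Lambda\Big(\frac{\operatorname{vol}B_3}{\operatorname{vol}B_{3\eps}}\Big)^{1/2}=C\Lambda\eps^{-m/2}.
\end{equation}
Since $u$ is continuous and $u(0)=0$, Fourier inversion gives $u(tz)=-\int(1-\cos(2\pi t\ip{\xi}{z}))\,\hat u(\xi)\,d\xi$. Integrate this against $dt/t^2$, using $\int_0^\infty(1-\cos bt)\,t^{-2}dt=\pi|b|/2$. Fubini's theorem applies by \eqref{eq:moment}, and yields
\[
 f(z)=-\pi^2\int|\ip{\xi}{z}|\,\hat u(\xi)\,d\xi=-2\pi^2\int\sigma_\xi(z)\,\hat u(\xi)\,d\xi,
\]
where the last step uses that $\hat u$ is even. This is \eqref{eq:ray}, and the norm bound follows from \eqref{eq:norm} and \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mle}]
Dividing $K$ by $R$ preserves KL divergences and turns $\Ball(\beta)$ into $\Ball(R\beta)$, so we may take $R=1$. Let $P(y)=y/\max\{1,|y|\}$ be the projection onto the unit ball of $\R^k$, and define on $\R^k\times\R$
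\[
 \Phi_j(y,t)=|t|\,\varphi_j(P(y/t)),\qquad\Phi_j(y,0)=0 .
\]
This function is continuous, even and $1$-homogeneous, and it is $\eta$-Lipschitz in $y$. Its slope in $t$ is at most $\eta$ where $|t|<|y|$, and at most $\eta+\eta|y|/|t|\le2\eta$ where $|t|>|y|$. So $\Phi_j$ is $3\eta$-Lipschitz.

Let $f_j$ be given by Lemma~\ref{lem:approx} with $m=k+1$, and put $f(x,1)=\sum_jf_j(U_jx,1)$ and $M=J\eta$. Since $g(x,1)=\sum_j\Phi_j(U_jx,1)$ on $K$, the lemma and \eqref{eq:norm} give
\[
 \|f\|_{\F_1}\le\beta:=CM\eps^{-(k+1)/2},\qquad\|f-g\|_\infty\le CM\eps .
\]
Points of $K$ have norm at most $\sqrt2$. Thus functions in $\Ball(\beta)$ are bounded by $\sqrt2\beta$, and by contraction
\[
 \mathcal R_n(\Ball(\beta))\le\frac\beta n\,\E\sup_{|\theta|=1}\Big|\sum_i\zeta_i\sigma_\theta(X_i)\Big|
 \le\frac{2\beta}n\,\E\Big|\sum_i\zeta_iX_i\Big|\le\frac{2\sqrt2\beta}{\sqrt n}.
\]
Put $s=(1+\sqrt{\log(1/\delta)})/\sqrt n$, so that $a=Ms^{2/(k+3)}$. By Theorem~\ref{thm:mle}, with probability at least $1-\delta$,
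\[
 \KL(\nu\|\hat\nu)\le C\big(Ms\,\eps^{-(k+1)/2}+\min\{M\eps,M^2\eps^2\}\big).
\]
The choice $\eps=s^{2/(k+3)}$ gives $Ca$, and the choice $\eps=(s/M)^{2/(k+5)}$ gives $Ca^{2(k+3)/(k+5)}$. Take the first if $a\ge1$ and the second otherwise.
\end{proof}

This completes the proof of the main result.

\subsection{Stein discrepancies}

Let $\mathcal C$ be the set of products of at most two functions $\chi_\theta$, including the constant $1$. For a bounded measurable map $V$ from $\Sp^d$ to a separable Hilbert space, put $\Delta(V)=\sup_{\chi\in\mathcal C}\|(\nu-\nu_n)(\chi V)\|$.

\begin{lemma}[Uniform deviations]\label{lem:dev}
$\E\,\Delta(V)^2\le C\lambda^2\,\nu(\|V\|^2)$.
\end{lemma}

\begin{proof}
By symmetrization, $\E\Delta(V)^2\le4n^{-2}\,\E\sup_\chi S_\chi^2$, where $S_\chi=\|\sum_i\zeta_i\chi(X_i)V(X_i)\|$. Condition on the sample and put $r^2=\sum_i\|V(X_i)\|^2$. Each $\chi_\theta$ is determined by two open half-spaces. So by Sauer's lemma, the number $N$ of restrictions of $\mathcal C$ to the sample satisfies $\log N\le Cd\log(n+1)$. For each $\chi$ we have $\E_\zeta S_\chi\le r$, and hence $\mathbb P_\zeta(S_\chi>r+t)\le e^{-t^2/(2r^2)}$ by McDiarmid's inequality. A union bound gives
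\[
 \E_\zeta\sup_\chi S_\chi^2\le2r^2+2\int_0^\infty\min\{1,Ne^{-v/(2r^2)}\}\,dv=r^2(6+4\log N).
\]
Finally, $\E r^2=n\,\nu(\|V\|^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
\emph{Deviation.} Let $D=\sup_{f\in\Ball(\beta),\,h\in\Hc}|(\nu-\nu_n)\A_fh|$. In case (i), expand $f$ in neurons $\sigma_\theta$ and each $h_i$ in neurons $\sigma_\omega$. The three kinds of terms in $\A_fh$ are
\begin{gather*}
 (\nabla_i\sigma_\theta)\,\sigma_\omega=\chi_\theta\chi_\omega\big(\theta_i\ip{\omega}{x}-\ip{\theta\otimes\omega}{x_i\,x\otimes x}\big),\\
 x_i\sigma_\omega=\chi_\omega\ip{\omega}{x_ix},\qquad
 \nabla_i\sigma_\omega=\chi_\omega\big(\omega_i-\ip{\omega}{x_ix}\big).
\end{gather*}
Since $\sum_i\|h_i\|_{\F_1}^2\le1$, Cauchy--Schwarz in $i$ gives
\[
 D\le\beta\Delta(x)+\beta\Big(\sum_i\Delta(x_i\,x\otimes x)^2\Big)^{1/2}
 +(d+1)\Big(\sum_i\Delta(x_ix)^2\Big)^{1/2}+\sqrt{d+1}\,\Delta(1).
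\]
In case (ii), expanding $f$ in \eqref{eq:feature} gives
\[
 D\le\beta\Delta(q_x)+\beta\Delta(x\otimes x\otimes q_x)+d\,\Delta(x\otimes q_x)+\Delta(\nabla q_x).
\]
In both cases, Lemma~\ref{lem:dev} and $\sum_ix_i^2=1$ show that $\E D\le C\kappa(\beta+d)\lambda$. Also $|\A_fh|\le C\kappa(\beta+d)$. By McDiarmid's inequality, $D\le C\kappa(\beta+d)\lambda$ with probability at least $1-\delta$.

\emph{Minimality.} For every $f\in\Ball(\beta)$ we have
\[
 \SD(\nu_n,\hat\nu)\le\SD(\nu_n,\nu_f)+\kappa(\beta+d+1)/\sqrt n .
\]
In case (i) this holds by definition, even without the last term. In case (ii), the objective equals $n^2\SD(\nu_n,\nu_f)^2-\sum_i\|Y_f(X_i)\|^2$. The subtracted sum lies in $[0,n\kappa^2(\beta+d+1)^2]$ for every $f$ in the ball, which gives the claim. Replacing $\nu_n$ by $\nu$ changes each side by at most $D$. So on the event above, for all $f\in\Ball(\beta)$,
\[
 \SD(\nu,\hat\nu)\le\SD(\nu,\nu_f)+C\kappa(\beta+d)\lambda .
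\]

\emph{Approximation.} Almost everywhere, $e^{-g}\A_gh$ is the divergence on $\Sp^d$ of the Lipschitz tangent field $e^{-g}(h-\ip{h}{x}x)$. Hence $\nu(\A_gh)=0$, and
\begin{equation}\label{eq:stein}
 \nu(\A_fh)=\nu\ip{\nabla g-\nabla f}{h}.
\end{equation}
Since $|h(x)|\le\kappa$ for $h\in\Hc$, we conclude that $\SD(\nu,\nu_f)\le\kappa\,\nu|\nabla f-\nabla g|$.
\end{proof}

\begin{lemma}[Approximation of gradients]\label{lem:grad}
In Lemma~\ref{lem:approx}, suppose also that $\Phi$ is differentiable away from $0$ and that its Euclidean gradient is $L$-Lipschitz on $\Sp^{m-1}$. Then, for the same $f$, the function $f-\Phi$ is $C(L+\Lambda)\eps$-Lipschitz.
\end{lemma}

\begin{proof}
Gradients in this proof are Euclidean. The case $\eps>1/3$ is immediate. The function $W(z)=w(|z|)$, its gradient and the operator norm of its Hessian are bounded by universal constants. On $\{|z|\ge1\}$, the map $\nabla\Phi(z)=\nabla\Phi(z/|z|)$ is $L$-Lipschitz and bounded by $\Lambda$. So $\nabla\psi=\Phi\nabla W+W\nabla\Phi$ is $C(L+\Lambda)$-Lipschitz, and $\|\nabla u-\nabla\psi\|_\infty\le C(L+\Lambda)\eps$. As $u$ and $\psi$ are supported in $\{1\le|z|\le4\}$, for $z\ne0$ we get
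\[
 |\nabla(f-\Phi)(z)|=\Big|\int_{1/|z|}^{4/|z|}(\nabla u-\nabla\psi)(tz)\,\frac{dt}t\Big|\le C(L+\Lambda)\eps .
\]
The claim follows because $f-\Phi$ is continuous at $0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stein}]
Write $\varphi_j=\Phi_j+\ip{b_j}{\cdot}$ with $\Phi_j$ even. Then $\Phi_j$ satisfies the hypotheses of Lemmas~\ref{lem:approx} and~\ref{lem:grad} with $\Lambda=\eta$; let $f_j$ be its approximant. Also $|b_j|\le\eta$, so $\ip{b_j}{\cdot}=\sigma_{b_j}-\sigma_{-b_j}$ has $\F_1$ norm at most $2\eta$. Put $f=\sum_j(f_j+\ip{b_j}{\cdot})\circ U_j$ if $\eps\le1$, and $f=0$ otherwise. In either case,
\[
 \|f\|_{\F_1}\le\beta:=CJ\eta\,\eps^{-m/2},\qquad|\nabla f-\nabla g|\le CJ(L+\eta)\eps\quad\text{a.e.\ on }\Sp^d .
\]
Apply Theorem~\ref{thm:stein} with $\eps=(\eta\lambda/(L+\eta))^{2/(m+2)}$, for which $\beta\lambda=CJ(L+\eta)\eps$.
\end{proof}

\paragraph{The parity condition.}
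Since $\sigma(t)-\sigma(-t)=t$, every $f\in\F_1$ is the sum of an even function and a linear one. Let $g$ be a nonzero spherical harmonic of degree three on $\Sp^d$. Its homogeneous extension meets all of Assumption~\ref{ass:stein} except parity, with $m=d+1$. As $g$ is an eigenfunction of the Laplacian orthogonal to even and to linear functions, $\tau\ip{\nabla f}{\nabla g}=0$ for all $f\in\F_1$. Take for $\Hc_0$ a Sobolev space of high order, so that $h=e^g\nabla g$ belongs to $\Hc_0^{d+1}$. By \eqref{eq:stein}, $\nu(\A_fh)=Z_g^{-1}\tau(|\nabla g|^2)>0$, independently of $f$. Hence $\mathrm{KSD}(\nu,\nu_f)$ is bounded away from zero on all of $\F_1$.

\end{document}
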